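\documentclass[11pt,a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,titlesec}
\titleformat{\section}{\normalfont\large\scshape\centering}{\thesection}{1em}{}
\titleformat{\subsection}[runin]{\normalfont\large\bfseries}{\thesubsection}{1em}{}
\def\E{{\rm E}}
\def\eps{\varepsilon}
\def\cE{{\cal E}}

\begin{document}

\begin{center}
{\Large\bf A Note on Kernel Density Estimators\\ With Small Individual Bandwidths}\\[0.8em]
{\small\sc Claude. Autonomous unpublished manuscript}
\end{center}

\begin{quote}\small
{\sc Abstract.} We show that if each of $n$ observations may have its own data-dependent bandwidth, none exceeding $h$, then the least integrated squared error of a kernel density estimator is asymptotic to a constant times $(nh)^{-4/3}$, rather than $(nh)^{-1}$. This holds for $n^{-1}\ll h\ll n^{-1/4}$, for smooth densities with light tails, and for regular symmetric nonnegative kernels. Under the same conditions a data-driven rule is as accurate as any given estimator, up to this term, and keeps its distribution function inside the Kolmogorov--Smirnov band. The smallest bandwidths that give the classical rate $n^{-4/5}$ are of size $n^{-2/5}$.
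\end{quote}

\section{Introduction}

The bandwidth $h$ of a kernel density estimator is usually chosen to balance squared bias against a variance of order $(nh)^{-1}$. Hjort and Walker (2001) showed that this balance conflicts with the empirical distribution function. For a smooth density and a nonnegative kernel, the integrated estimator stays in the Kolmogorov--Smirnov band only if $h=O(n^{-1/4})$. The mean integrated squared error is then of order $n^{-3/4}$ at best, instead of $n^{-4/5}$. See also Davies (1995) and Mildenberger (2011).

Giving each observation its own bandwidth does not lift the restriction. For data in a bounded interval, the band still forces the bandwidths to be $O(n^{-1/4})$ in a mean square sense (Section 3.2). We therefore ask how accurate a kernel estimator can be when its bandwidths must all be small, but are otherwise free.

Since bias is negligible in this range, one might expect to do best by putting every bandwidth at the upper limit $h$. We find instead that the bandwidths can be arranged to cancel most of the sampling error. What cannot be cancelled is of order $(nh)^{-4/3}$, and we determine its asymptotic size in terms of one universal constant. It follows that the band need not cost any accuracy.

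Earlier ways around the conflict widen the band (Eggermont and LaRiccia, 1996) or use kernels with negative values (Bickel and Ritov, 2003; Gin\'e and Nickl, 2009). Individual bandwidths go back to Breiman, Meisel and Purcell (1977). The rules of Abramson (1982) and Jones, McKay and Hu (1994) use them to reduce bias, and leave the variance at order $(nh)^{-1}$. Up to logarithms, they reach squared errors $n^{-8/9}$ and $n^{-12/13}$ with bandwidths as large as $n^{-1/9}$ and $n^{-1/13}$; see Gin\'e and Sang (2010). Closest to our data-driven rule is the work of Doosti and Hall (2016), who change the weights or positions of the observations so that a nonnegative kernel estimator approximates a more accurate one. We borrow their idea of fitting to a pilot estimator, but change only the bandwidths.

Let $X_1,\ldots,X_n$ be a random sample from a density $f$, with distribution function $F$ and empirical distribution function $F_n$. For a kernel $k$ write $k_s(x)=k(x/s)/s$, and consider
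\[
\hat f(x)=n^{-1}\sum_{i=1}^n k_{h_i}(x-X_i), \tag{1.1}
\]
with distribution function $\hat F$. The band requirement, for a fixed $c>0$, is
\[
\sup_x|\hat F(x)-F_n(x)|\le c/\sqrt n. \tag{1.2}
\]
With $\|\cdot\|$ the $L^2$ norm, the quantity to be studied is
\[
R_n(h)=\inf\{\|\hat f-f\|^2\colon 0<h_1,\ldots,h_n\le h\}.
\]
The infimum is taken separately for each sample, so it is a lower bound for every rule obeying the limit $h$, even one that knows $f$. Section 2 finds its size, and Section 3 turns to rules based on the data alone.

\section{The result}

We use the following conditions. They admit the normal and Epanechnikov kernels, and all finite normal mixtures $f$.
\begin{itemize}
\item[(K)] $k$ is a symmetric, absolutely continuous probability density, with $k'\in L^1\cap L^2$ and a finite sixth moment. Its variance is $\sigma^2$.
\item[(F)] $f$ is twice continuously differentiable on the line, $f''$ is bounded and square integrable, and $f(x)=O(x^{-6})$ as $|x|\to\infty$.
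\item[(H)] The limit $h$ is nonrandom, with $nh\to\infty$ and $nh^4\to0$.
\end{itemize}
For a standard Brownian motion $W$, define
\[
\kappa=\lim_{T\to\infty}T^{-1}\,\E\inf\Bigl\{\int_0^T G''(x)^2\,dx\colon
\Bigl|G(x)-\int_0^xW\Bigr|\le1\hbox{ on }[0,T]\Bigr\},
\]
where $G$ has an absolutely continuous derivative. This is a second-order analogue of the taut string constant of Lifshits and Setterqvist (2015).

\medskip\noindent
{\it Theorem 1.} The limit $\kappa$ exists and $0<\kappa<\infty$. Under (K), (F) and (H),
\[
(nh)^{4/3}R_n(h)\ \longrightarrow\ \Gamma=\kappa\Bigl(\frac4{\sigma^2}\Bigr)^{2/3}\int f(x)^{2/3}\,dx
\]
in mean, and hence in probability.

\medskip\noindent
{\it Proof.} The limit on the bandwidths confines the integral of $\hat F-F_n$ to a tube, and this gives the lower bound. For the upper bound we show that a nearly optimal path in the tube can be reproduced with just two bandwidths.

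Let $\mu_n$ be the empirical measure, $Y_n=F_n-F$ and $\xi=dY_n$. Put
\[
N=nh,\qquad a=\sigma^2h^2/4,\qquad \beta=(na^2)^{1/3}.
\]
Then $\beta\to0$, $n\beta=(\sigma^2/4)^{2/3}N^{4/3}$ and $h=o(N^{-1/3})$. Throughout, $n$ is large, and $C$ denotes constants that may depend on $f$, $k$ and the fixed numbers $T,\eps$ below.

\medskip\noindent
{\it Step 1: the tube problem.}
Let $y$ be a bounded measurable function on a compact interval $I$, and let $\theta>0$. Call $(g,z)$ {\it admissible} if $g$ is absolutely continuous, $z$ is a primitive of $g-y$, and $|z|\le\theta$ on $I$. Call it {\it clamped} if also $z=0$ and $g=y$ at both ends. Let $\cE(I,\theta,y)$ and $\cE^0(I,\theta,y)$ be the infima of $\int_Ig'^2$ over these two classes. Adding a constant to $y$ changes neither.

If $I$ has length $\ell$ and $y$ has oscillation $M$, then
\[
\cE\le\cE^0\le C(M^2/\ell+\ell M^4/\theta^2). \tag{2.1}
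\]
To see this, cut $I$ into $m$ equal cells. On each cell let $g$ be the quadratic with the same end values and the same integral as $y$. Then $|z|\le C_0M\ell/m$ and $|g'|\le C_0Mm/\ell$ for an absolute constant $C_0$, and we take $m=1+\lfloor C_0M\ell/\theta\rfloor$.

Both functionals are convex in $y$ and bounded on bounded sets, so they are continuous in the uniform norm. They are homogeneous of degree two in $(\theta,y)$, and therefore jointly continuous.

For integers $T$, let $S_T$ and $S_T^0$ be the means of $\cE([0,T],1,W)$ and $\cE^0([0,T],1,W)$. Putting $G=z+\int W$ shows that $S_T$ is the mean in the definition of $\kappa$. That mean increases with $T$, so integer $T$ suffice. Admissible pairs can be restricted and clamped pairs concatenated. Hence $S_T$ is superadditive and $S_T^0$ subadditive, and $S_T/T$ and $S_T^0/T$ have finite limits.

As in Lifshits and Setterqvist (2015), we must show that the end conditions do not matter. Let $(g,z)$ be admissible on $[0,T]$, and let $(g_0,z_0)$ be clamped on each of $[0,1]$ and $[T-1,T]$. Take a smooth $\chi$ with values in $[0,1]$, zero near $0$ and $T$ and one on $[1,T-1]$, with derivatives bounded independently of $T$. With $v=z-z_0$, the pair
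\[
g_1=\chi g+(1-\chi)g_0+\chi'v,\qquad z_1=\chi z+(1-\chi)z_0
\]
is clamped, and $g_1'=\chi g'+(1-\chi)g_0'+2\chi'v'+\chi''v$. On the two end intervals we have $|v|\le2$, $v''=g'-g_0'$ and the interpolation inequality $\|v'\|\le\delta\|v''\|+C_\delta\|v\|$. Consequently, for every $\delta>0$,
\[
(S_T^0)^{1/2}\le(1+\delta)\{S_T^{1/2}+(2S_1^0)^{1/2}\}+C'_\delta,
\]
with $C_\delta'$ free of $T$. Thus $S_T^0/T\to\kappa$ as well.

For a smooth nonzero $\phi$ supported in $(0,1)$, partial integration gives $|\int\phi'W|\le\|\phi\|\|g'\|+\int|\phi''|$ for every admissible pair. Since $\int\phi'W$ is a nondegenerate normal variable, $\kappa\ge S_1>0$.

\medskip\noindent
{\it Step 2: blocks.}
Nonnegativity of $f$ and Taylor's formula give $f'^2\le2f\sup|f''|$. So $f^{1/2}$ is Lipschitz, with constant $\lambda$ say. Put
\[
\eta=N^{-1/2},\qquad \bar f=\max(f,\eta),\qquad A=N^{1/8},\qquad J=[-A,A].
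\]
Fix an integer $T$, and define blocks $[x_j,x_{j+1}]$ by $x_0=-A$ and
\[
x_{j+1}-x_j=\min\{T\beta\bar f(x_j)^{1/3},\ \bar f(x_j)^{1/2}/(2\lambda)\}.
\]
Write $f_j=f(x_j)$, call a block {\it active} if $f_j\ge\eta$, and let $B$ be the union of the active blocks. On an active block $1/4\le f/f_j\le9/4$, and off $B$ we have $f\le9\eta/4$. By the tail condition, $|x|\le CN^{1/12}\le A-1$ on $B$.

Fix $x$ with $f(x)>0$. The block $I$ containing $x$ is eventually active, $f_j\to f(x)$, and its length is $|I|=Tb$ with $b=\beta f_j^{1/3}$. Set
\[
y_n(s)=\{n/(bf_j)\}^{1/2}\{Y_n(x_j+bs)-Y_n(x_j)\},\qquad0\le s\le T.
\]
Since $af_j=b(bf_j/n)^{1/2}$, a change of scale gives
\[
n\beta\,|I|^{-1}\cE(I,\theta af_j,Y_n)=f_j^{2/3}\,T^{-1}\cE([0,T],\theta,y_n), \tag{2.2}
\]
and likewise for $\cE^0$.

As $b\to0$ and $nb\to\infty$, the process $y_n$ converges in distribution to $W$ in the uniform norm. For two distinct points $x$ the convergence is joint, with independent limits. These standard facts follow by conditioning on the numbers of observations in the blocks, which are asymptotically independent normal, and applying Donsker's theorem within each block.

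\medskip\noindent
{\it Step 3: the lower bound.}
We use the associated kernel of Bretagnolle and Huber (1979), normalised to be a probability density:
\[
L(x)=2\sigma^{-2}\int(u-|x|)_+k(u)\,du.
\]
It is bounded and has a finite fourth moment, and $L'\in L^1\cap L^2$. With $\delta_0$ the unit mass at zero, we have in the sense of distributions
\[
k_s-\delta_0=\tfrac12\sigma^2s^2(L_s)''. \tag{2.3}
\]
Now $\frac12\sigma^2s^2L_s(x)=\int(su-|x|)_+k(u)\,du$ increases with $s$. Hence, whenever all $h_i\le h$,
\[
0\le U(x):=\int_{-\infty}^x(\hat F-F_n)
=\frac{\sigma^2}{2n}\sum_{i=1}^nh_i^2L_{h_i}(x-X_i)\le2a\,(L_h*\mu_n)(x). \tag{2.4}
\]
On an active block $I$ put $\theta_n=\max\{1,\sup_I(L_h*\mu_n)/f_j\}$. By (2.4) the pair $g=\hat F-F$, $z=U-\theta_naf_j$ is admissible for $Y_n$ with radius $\theta_naf_j$. Therefore
\[
\int_I(\hat f-f)^2\ge\cE(I,\theta_naf_j,Y_n).
\]
Let $\Psi_n$ equal $n\beta|I|^{-1}$ times the right side on each active block, and zero off $B$. It does not depend on the $h_i$, so $n\beta R_n(h)\ge\int\Psi_n$.

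For the block containing a fixed $x$ with $f(x)>0$, we have $\theta_n\to1$ in probability. Indeed $L_h*f\to f$ uniformly, while $\Delta=L_h*\xi$ has $\E\Delta^2\le C/N$ and $\E\Delta'^2\le C/(Nh^2)$. Thus
\[
\E\sup_I\Delta^2\le\E\int_I\bigl(|I|^{-1}\Delta^2+2|\Delta\Delta'|\bigr)
\le C/N+C\beta/(Nh)\to0.
\]
By (2.2), $\Psi_n(x)$ converges in distribution to $f(x)^{2/3}Z_T$, where $Z_T=T^{-1}\cE([0,T],1,W)$, with independent limits at distinct points.

For fixed $Q$, apply dominated convergence to the first two moments of $\int\min(\Psi_n,Qf^{2/3})$. This shows that it converges in probability to $\E\min(Z_T,Q)\int f^{2/3}$. Letting $Q$ and then $T$ grow, we obtain
\[
P\{N^{4/3}R_n(h)\ge\Gamma-\delta\}\to1\qquad\hbox{for every }\delta>0. \tag{2.5}
\]

\medskip\noindent
{\it Step 4: a good path in the tube.}
Fix $0<\eps<1/4$ and put $\theta=1-4\eps$. On each active block $I$ take the minimising clamped pair for $Y_n$ with radius $\theta a\min_If$. It exists because the square integrable $g'$ of clamped pairs form a nonempty closed convex set. Extend $z$ and $e=g'$ by zero off $B$, and let $\xi_1$ and $\xi_2$ be the restrictions of $\xi$ to $B$ and its complement. The clamping ensures that, on the whole line,
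\[
|z|\le\theta af,\qquad z''=e-\xi_1. \tag{2.6}
\]
We claim that
\[
n\beta\,\E\|e\|^2\to T^{-1}\,\E\,\cE^0([0,T],\theta,W)\int f^{2/3}. \tag{2.7}
\]

Let $P_I=\int_If$. Then $nP_I\ge1$ for all active blocks, since $n\beta\eta^{4/3}$ and $n\eta^{3/2}$ tend to infinity. If $I$ contains $\nu$ observations, the oscillation $M$ of $Y_n$ on $I$ satisfies $nM\le2\nu K_\nu+2|\nu-nP_I|$, where $K_\nu$ is the Kolmogorov statistic of those observations. The inequality $P(\nu^{1/2}K_\nu>v\mid\nu)\le C\exp(-2v^2)$ of Dvoretzky, Kiefer and Wolfowitz (1956), together with the binomial moments, gives
\[
\E M^{2m}\le C_m(P_I/n)^m,\qquad m=1,2,\ldots.
\]
With $\ell=|I|$, inequality (2.1) now yields
\[
\E\int_Ie^2\le C\{f_j/n+\ell^3/(n\beta^3)\}\le Cf_j/n.
\]
So the step function equal to $n\beta\ell^{-1}\E\int_Ie^2$ on each active block, and zero elsewhere, is bounded by the integrable function $Cf^{1/2}$. It converges pointwise to $f^{2/3}T^{-1}\E\,\cE^0([0,T],\theta,W)$. This follows from (2.2), with uniform integrability supplied by (2.1) and the case $m=4$. Dominated convergence proves (2.7).

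\medskip\noindent
{\it Step 5: two bandwidths.}
Put $t=hN^{-1/4}$. Consider vectors $p\in[0,1]^n$ with $p_i=0$ when $X_i\notin J$, and define
\[
\nu_p=n^{-1}\sum_{i=1}^np_i\delta_{X_i},\qquad
\hat f_p=k_h*(\mu_n-\nu_p)+k_t*\nu_p,\qquad
d_n=\min_p\|\hat f_p-f\|.
\]
Thus a fraction $p_i$ of observation $i$ receives bandwidth $t$. We first find a density $w$ that $\nu_p$ should imitate.

Let $\varphi$ and $\psi(s)=2\{1-\varphi(s)\}/(\sigma s)^2$ be the characteristic functions of $k$ and $L$, and put $\zeta=(\varphi-\psi)/(1-\varphi)$. Numerator and denominator are even, have four continuous derivatives and vanish at zero. The denominator is positive elsewhere and behaves as $\sigma^2s^2/2$ at zero. So $\zeta$ is continuously differentiable. For $|s|\ge1$,
\[
|\zeta|\le C(|\varphi|+s^{-2}),\qquad|\zeta'|\le C(|\varphi'|+s^{-2}).
\]
By (K), $s\varphi$ and $\varphi'$ are in $L^2$, and hence so are $\zeta$, $s\zeta$ and $\zeta'$. Thus $\zeta$ is the Fourier transform of a real function $\rho$ with $\rho$, $\rho'$ and $x\rho(x)$ in $L^2$. In particular $\rho$ is bounded, and by construction $\rho-k*\rho=k-L$.

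Set
\[
r=\rho_h*\xi_1,\qquad w_0=\tfrac12f-z/(2a)-r.
\]
On $J$ let $w$ be $w_0$ truncated to the interval $[0,(1-\eps)f]$, and off $J$ let $w=0$. From (2.3), (2.6) and the equation for $\rho$,
\[
w_0-k_h*w_0=\tfrac12(f-k_h*f)+L_h*e-k_h*\xi_1.
\]
The last term cancels the sampling error on $B$, and we arrive at
\begin{align*}
\hat f_p-f={}&L_h*e+k_h*\xi_2+\tfrac12(k_h*f-f)+(k_t*w_0-w_0)\\
&+(k_t-k_h)*(w-w_0)+(k_t-k_h)*(\nu_p-w). \tag{2.8}
\end{align*}
The first term has norm at most $\|e\|$. We show that, for a suitable $p$, each of the others has mean squared norm $o(N^{-4/3})$. We use repeatedly that $\E\|v*\xi_1\|^2\le\|v\|^2/n$ and $\E\|v*\xi_2\|^2\le n^{-1}\|v\|^2\int_{B^c}f$ for $v\in L^2$.

Since $\int_{B^c}f\le C\int\min(\eta,x^{-6})\,dx\le C\eta^{5/6}$, the second term contributes $O(N^{-17/12})$. By (2.3) the third contributes $O(h^4)=o(N^{-4/3})$. The fourth equals
\[
\tfrac12(k_t*f-f)-(t/h)^2L_t*(e-\xi_1)-(k_t*r-r).
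\]
As $\|k_t*r-r\|\le Ct\|r'\|$, it contributes at most
\[
C\bigl[t^4+N^{-1}\{\E\|e\|^2+(nt)^{-1}\}+t^2/(nh^3)\bigr]=O(h^4+N^{-3/2}).
\]

For the fifth term, $f(x-u)\le2f(x)+2\lambda^2u^2$ and $h^2\le\eta$ give $\E r(x)^2\le C\bar f(x)/N$. Since $r(x)$ is a sum of independent centred variables bounded by $C/N$, also $\E r(x)^4\le C\bar f(x)^2/N^2$. By (2.6), $w_0+r$ lies between $2\eps f$ and $(1-2\eps)f$, so on $J$
\[
|w-w_0|\le(|r|-\eps f)_+\le\min\{|r|,\ r^2/(\eps f)\}.
\]
Use the first bound where $f<\eta$ and the second elsewhere. This gives $\E\int_J(w-w_0)^2\le CAN^{-3/2}=CN^{-11/8}$. Off $J$ we have $|w_0|\le f+|r|$, and the distance to $B$ is at least one. That part is therefore at most
\[
2\int_{J^c}f^2+2n^{-1}\int_{|u|\ge1}\rho_h(u)^2\,du\le C(A^{-11}+h^2/N)=O(N^{-11/8}).
\]

For the last term, take any signed measure on $J$, with distribution function $D$. Splitting $D$ at $A$ and using Young's inequality,
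\[
\|(k_t-k_h)*dD\|^2\le Ct^{-2}\Bigl\{\int_JD^2+D(A)^2\Bigr\}. \tag{2.9}
\]
We apply this to $D(x)=\int_{-\infty}^xw-\nu_p(-\infty,x]$, and choose $p$ by the queueing recursion of Lindley (1952). That is, we visit the observations in $J$ from left to right and put $p_i=\min\{1,nD(X_i-)\}$. Then $D\ge0$. For $x\in J$ let $x'$ be the last zero of $D$ in $[-A,x]$. All observations in $(x',x]$ have $p_i=1$, so
\[
D(x)\le(1-\eps)\{F(x)-F(x')\}-\mu_n(x',x].
\]
Suppose $nD(x)>v+1$ with $v\ge0$, and let $j=\lfloor n\{F(x)-F(x')\}\rfloor$. Then $1\le j\le nF(x)$, and fewer than $(1-\eps)j-v$ of the $F(X_i)$ lie in $(F(x)-j/n,F(x))$. For fixed $j$ this count is binomial with mean $j$. Chernoff's bound gives
\[
P\{nD(x)>v+1\}\le\sum_{j\ge1}\exp\{-(\eps j+v)^2/(2j)\}\le C\exp(-\eps v).
\]
Hence $\E D(x)^2\le C/n^2$. By (2.9) the last term contributes at most $CA/(nt)^2=CN^{-11/8}$.

Combine these bounds with (2.7). Let $\eps\to0$, using (2.1) and dominated convergence, and then let $T\to\infty$. Since $S_T^0/T\to\kappa$,
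\[
\limsup N^{4/3}\,\E d_n^2\le\Gamma. \tag{2.10}
\]

\medskip\noindent
{\it Step 6: rounding.}
Number the observations in increasing order. Given $p$, put
\[
q_i=\lfloor p_1+\cdots+p_i\rfloor-\lfloor p_1+\cdots+p_{i-1}\rfloor\in\{0,1\}.
\]
Then $\hat f_q$ is of the form (1.1), with every bandwidth equal to $t$ or $h$. The measure $\nu_p-\nu_q$ is supported on $J$, and its distribution function lies in $[0,1/n)$. By (2.9),
\[
\|\hat f_q-\hat f_p\|^2\le CN^{-11/8},\qquad\sup_x|\hat F_q(x)-\hat F_p(x)|\le1/n. \tag{2.11}
\]
So $R_n(h)^{1/2}\le d_n+CN^{-11/16}$. Both $N^{4/3}R_n(h)$ and $N^{4/3}d_n^2$ therefore satisfy the lower bound (2.5) in probability and the upper bound (2.10) in mean. For a nonnegative variable $V$ we have $\E|V-\Gamma|=\E V-\Gamma+2\E(\Gamma-V)_+$, so both converge to $\Gamma$ in mean. \hfill$\square$

\section{A Remedy and Further Results}

\subsection{A bandwidth rule that stays in the band.}

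The construction above uses $f$. To avoid this, let $\tilde f$ be any square integrable pilot estimator. It may take negative values, and it may violate (1.2). With $t$, $J$ and $\hat f_p$ as in Step 5, let ${\cal C}$ be the compact convex set of those $\hat f_p$ for which
\[
\sup_x|\hat F_p(x)-F_n(x)|\le c/\sqrt n-1/n.
\]
The rule is to find the member of ${\cal C}$ nearest to $\tilde f$ in $L^2$, and to round it as in Step 6. The minimisation is a quadratic programme, since the supremum need only be checked at and just before the observations. If ${\cal C}$ is empty, use a common bandwidth below $h$, small enough that $\sup|\hat F-F_n|\le1/n$.

\medskip\noindent
{\it Theorem 2.} Assume (K), (F) and (H), and fix $c>0$. The rule gives an estimator of the form (1.1), with all $h_i\le h$, which satisfies (1.2) almost surely when $n\ge c^{-2}$. Moreover,
\[
\|\hat f-f\|\le\bigl\{\|\tilde f-f\|^2+\Gamma(nh)^{-4/3}\bigr\}^{1/2}+o_p\bigl((nh)^{-2/3}\bigr).
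\]

\noindent
{\it Proof.} The band property follows from (2.11). Let $f^*$ be the $\hat f_p$ attaining $d_n$, with distribution function $F^*$. We first show that $f^*\in{\cal C}$ with probability tending to one.

By linearity, the bounds in (2.4) apply to $U(x)=\int_{-\infty}^x(F^*-F_n)$. Since $L_h*\mu_n\le\sup f+Ch^{-1}\sup|Y_n|$ and $n^{1/2}a=\beta^{3/2}$, we get $n^{1/2}\sup U=O_p(\beta^{3/2}+h)$. Comparing $(F^*-F_n)(x)$ with its average over $[x,x+\delta]$ gives
\[
\sup|F^*-F_n|\le\delta^{-1}\sup U+\delta^{1/2}d_n+\sup_{|x-x'|\le\delta}|Y_n(x)-Y_n(x')|.
\]
Choose $\delta$ with $\beta^{3/2}+h\ll\delta\ll\beta$, which is possible because $\beta\to0$ and $\beta/h\to\infty$. As $d_n^2=O_p(1/(n\beta))$, the first two terms are $o_p(n^{-1/2})$. So is the third, by Donsker's theorem.

Suppose then that $f^*\in{\cal C}$, and let $g$ be the projection of $\tilde f$ on ${\cal C}$. Convexity gives $\langle\tilde f-g,g-f^*\rangle\ge0$, whence
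\[
\|\tilde f-f\|^2\ge\|\tilde f-g\|^2+2\langle\tilde f-g,f^*-f\rangle+\|g-f\|^2\ge\|g-f\|^2-d_n^2.
\]
The result follows from (2.11) and $N^{4/3}d_n^2\to\Gamma$. \hfill$\square$

\medskip
If the pilot has squared error $o_p((nh)^{-4/3})$, the rule attains the bound of Theorem 1, constant included. For $h=o(n^{-2/5})$, an ordinary kernel estimator with bandwidth $n^{-1/5}$ is such a pilot.

\subsection{The average size of the bandwidths.}

We now drop the limit on the individual $h_i$, and write $\bar h^2=n^{-1}\sum h_i^2$. The first part below extends the $n^{-1/4}$ restriction of Hjort and Walker to individual bandwidths. The second shows that allowing a few large bandwidths cannot improve the exponent $4/3$.

\medskip\noindent
{\it Proposition.} (i) If $k$ is a symmetric probability density and all $X_i$ lie in $[-1,1]$, then (1.2) implies
\[
n^{-1}\sum_{i=1}^n\min(h_i^2,1)\le\frac{8c}{\int\min(u^2,1)k(u)\,du}\,n^{-1/2}.
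\]
(ii) Under (K), (F) and (H) there is a $\gamma>0$ such that, with probability tending to one, every choice of bandwidths with $\bar h\le h$ has $\|\hat f-f\|^2\ge\gamma(nh)^{-4/3}$.

\medskip\noindent
{\it Proof.} (i) Let $\phi(x)=(4-x^2)_+$. For $|x|\le1$, the difference $\phi(x)-\frac12\{\phi(x+v)+\phi(x-v)\}$ equals $v^2$ if both $x\pm v$ lie in $[-2,2]$, and is at least one otherwise. Hence
\[
\int\phi\,d(F_n-\hat F)\ge n^{-1}\sum_{i=1}^n\min(h_i^2,1)\int\min(u^2,1)k(u)\,du.
\]
The left side is at most $8\sup|\hat F-F_n|$, since $\int|\phi'|=8$.

(ii) Take an interval on which $f$ is bounded away from zero, and fit into it as many disjoint cells of length $b=Q\beta$ as possible, with $Q$ fixed. Let $\phi_j$ be a fixed smooth nonzero function supported in $(0,1)$, transferred to cell $j$ by an affine change of argument. Put $\phi=\sum\pm\phi_j$, with signs chosen so that $\int\phi\,d\xi=\sum|\int\phi_j\,d\xi|$.

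Each $\int\phi_j\,d\xi$ has variance of exact order $b/n$ and fourth moment $O(b^2/n^2)$. By H\"older's inequality the sum has mean at least $2\gamma_0(nb)^{-1/2}$ for large $n$, with $\gamma_0>0$ free of $Q$. Changing one observation changes the sum by $O(1/n)$, so its variance is $O(1/n)$ by the Efron--Stein inequality. Since $b\to0$, we have $\int\phi\,d\xi\ge\gamma_0(nb)^{-1/2}$ with probability tending to one.

On the other hand $\xi=\hat f-f-U''$, where $U\ge0$ and $\int U=\frac12\sigma^2\bar h^2\le2a$, by the identity in (2.4). With $C$ free of $Q$,
\[
\int\phi\,d\xi\le C\|\hat f-f\|+Ca/b^2=C\|\hat f-f\|+CQ^{-3/2}(nb)^{-1/2}.
\]
Taking $Q$ large completes the proof. \hfill$\square$

\subsection{The smallest bandwidths for a given rate.}

The two preceding results combine to give a threshold.

\medskip\noindent
{\it Corollary.} Assume (K) and (F). Let $\alpha_n\to0$ and $n\alpha_n\to\infty$, and put $h=n^{-1}\alpha_n^{-3/4}$. If the pilot has $\|\tilde f-f\|^2=O_p(\alpha_n)$, then so does the rule of Section 3.1, which respects the band. Conversely, any bandwidths with $\bar h=o_p(h)$ give $\|\hat f-f\|^2/\alpha_n\to\infty$ in probability.

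\medskip\noindent
{\it Proof.} This $h$ satisfies (H), and $(nh)^{-4/3}=\alpha_n$, so Theorem 2 gives the first claim. For the second, choose a nonrandom $h'=o(h)$ with $nh'\to\infty$ and $P(\bar h\le h')\to1$. Then apply part (ii) of the Proposition to $h'$. \hfill$\square$

\medskip
For $\alpha_n=n^{-4/5}$ the threshold is $n^{-2/5}$, the square of the classical bandwidth. If $f$ also has $s\ge2$ square integrable derivatives, a pilot with a kernel of order $s$ attains $\alpha_n=n^{-2s/(2s+1)}$, and the threshold is
\[
h=n^{-(s+2)/(4s+2)}.
\]
This is of smaller order than $n^{-1/4}$ for every $s$, and the exponent tends to $-1/4$ as $s$ grows. If $h$ is enlarged by a factor tending slowly to infinity, Theorem 2 gives $\|\hat f-f\|^2\le\|\tilde f-f\|^2+o_p(\alpha_n)$. The leading constant of the pilot is then preserved too.

\section{Discussion}

The exponent $4/3$ has a simple explanation. Using wide kernels where the sample happens to be dense, and narrow ones where it is sparse, moves mass from surplus to deficit. Each kernel moves mass only a distance of order $h$, but neighbouring movements add up. Over a distance $b$, the twice integrated sampling error is of size $(b^3/n)^{1/2}$, and by (2.4) the bandwidths can absorb an amount of size $h^2$. Noise can thus be removed up to the scale $b=(nh^4)^{1/3}$, leaving an error of order $(nb)^{-1}=(nh)^{-4/3}$. At $h=n^{-2/5}$ this scale is the familiar $n^{-1/5}$.

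This gives the size $n^{-1/4}$ a second meaning. Hjort and Walker found it as the most smoothing that the band allows. It is also the size at which $b$ becomes of order one and $(nh)^{-4/3}$ reaches the parametric order $n^{-1}$. That is why the band leaves room for every nonparametric rate. Under our conditions, the drop from $n^{-4/5}$ to $n^{-3/4}$ is the price of using one bandwidth for all observations.

The results are asymptotic and concern a fixed density. The remainder $N^{-11/8}$ in our construction is only slightly smaller than the main term $N^{-4/3}$, and we make no claim about moderate samples. Finally, we have not evaluated $\kappa$. Step 1 shows that $S_T/T\le\kappa\le S_T^0/T$ for every integer $T$, and that both bounds converge to it.

\section*{References}

\begin{description}\small
\item {\sc Abramson, I.S.} (1982). On bandwidth variation in kernel estimates -- a square root law. {\it Annals of Statistics} {\bf 10}, 1217--1223.
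\item {\sc Bickel, P.J. \& Ritov, Y.} (2003). Nonparametric estimators which can be ``plugged-in''. {\it Annals of Statistics} {\bf 31}, 1033--1053.
\item {\sc Breiman, L., Meisel, W. \& Purcell, E.} (1977). Variable kernel estimates of multivariate densities. {\it Technometrics} {\bf 19}, 135--144.
\item {\sc Bretagnolle, J. \& Huber, C.} (1979). Estimation des densit\'es: risque minimax. {\it Zeitschrift f\"ur Wahrscheinlichkeitstheorie und verwandte Gebiete} {\bf 47}, 119--137.
\item {\sc Davies, P.L.} (1995). Data features. {\it Statistica Neerlandica} {\bf 49}, 185--245.
\item {\sc Doosti, H. \& Hall, P.} (2016). Making a non-parametric density estimator more attractive, and more accurate, by data perturbation. {\it Journal of the Royal Statistical Society B} {\bf 78}, 445--462.
\item {\sc Dvoretzky, A., Kiefer, J. \& Wolfowitz, J.} (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. {\it Annals of Mathematical Statistics} {\bf 27}, 642--669.
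\item {\sc Eggermont, P.P.B. \& LaRiccia, V.N.} (1996). A simple and effective bandwidth selector for kernel density estimation. {\it Scandinavian Journal of Statistics} {\bf 23}, 285--301.
\item {\sc Gin\'e, E. \& Nickl, R.} (2009). An exponential inequality for the distribution function of the kernel density estimator, with applications to adaptive estimation. {\it Probability Theory and Related Fields} {\bf 143}, 569--596.
\item {\sc Gin\'e, E. \& Sang, H.} (2010). On the estimation of smooth densities by strict probability densities at optimal rates in sup-norm. arXiv:1006.0971.
\item {\sc Hjort, N.L. \& Walker, S.G.} (2001). A note on kernel density estimators with optimal bandwidths. {\it Statistics and Probability Letters} {\bf 54}, 153--159. Also arXiv:2604.14181.
\item {\sc Jones, M.C., McKay, I.J. \& Hu, T.-C.} (1994). Variable location and scale kernel density estimation. {\it Annals of the Institute of Statistical Mathematics} {\bf 46}, 521--535.
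\item {\sc Lifshits, M. \& Setterqvist, E.} (2015). Energy of taut strings accompanying Wiener process. {\it Stochastic Processes and their Applications} {\bf 125}, 401--427.
\item {\sc Lindley, D.V.} (1952). The theory of queues with a single server. {\it Proceedings of the Cambridge Philosophical Society} {\bf 48}, 277--289.
\item {\sc Mildenberger, T.} (2011). The discrepancy principle for choosing bandwidths in kernel density estimation. arXiv:1104.2190.
\end{description}

\end{document}
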